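\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\asub}{\cA_{\mathrm{sub}}}
\newcommand{\aada}{\cA_{\mathrm{ada}}}
\newcommand{\rep}{\mathrm{Replace}}
\newcommand{\niter}{N_{\mathsf{iter}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{From Pool to Stream: the Exact Worst Case,\\
and Near-Optimal Emulation of Every Pool Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

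\begin{abstract}
A pool-based interactive algorithm sees $m$ i.i.d.\ elements at once, and selects $q$ of them, receiving a response for each. A stream-based algorithm must decide on each element when it arrives. Sabato and Hess asked how many elements a stream algorithm with $q$ selections must observe, in expectation, to reproduce the output distribution of a pool algorithm under an unknown source. For large fixed $q$, their bounds are of order $m^{(q-1)/2}$ and $m^{q+1}$. We show that the worst-case answer is exactly $m-1+\sum_{r=1}^q r\binom{m}{r}$, for all $q<m$. We then give a single exact emulation method that adapts to the pool algorithm. For every pool algorithm, it is within a factor $1+\epsilon$ and an additive $qm^2/\epsilon$ of the best round-by-round emulation, even one that knows the source, when both are measured on their worst source. It is also polynomially competitive on each individual source. Finally, for any selection order and any budget, we show that knowing the distribution of the elements is of limited help.
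\end{abstract}

\section{Introduction}

An interactive algorithm is offered elements, selects some of them, and receives a response for each selection. In active learning, for example, the elements are unlabeled examples and the responses are labels. In the \emph{pool-based} setting \citep{LewisGa94}, all $m$ elements are available throughout the interaction. In the \emph{stream-based} setting \citep{CohnAtLa94}, they arrive one at a time, and an element that is passed over is lost.

\citet{SabatoHe16} compared the two settings through emulation. Given a pool algorithm that selects $q$ elements, they looked for a stream algorithm with the same output distribution under every i.i.d.\ source. Their main result for general pool algorithms is an emulation that selects $q$ elements and observes at most $m^2(em/(q-1))^{q-1}$ elements in expectation. They also proved a lower bound of order $(m/(q^2\log(4q)))^{(q-1)/2}$, for large $q$ and $m\geq 4q^2\log(4q)$. The journal version \citep{SabatoHe18} studies in addition a stream whose elements are known in advance, which we do not consider here.

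These bounds leave two questions. The first is the value of the worst case, since the two exponents differ by a factor of about two. The second is whether an exponential price must be paid for the particular pool algorithm at hand. The general emulation of Sabato and Hess pays it even for an algorithm that selects uniformly at random, for which a stream of length $q$ suffices.

We answer the first question exactly. For all $1\leq q<m$, the minimax expected stream length is
\[
m-1+L(m,q),\qquad\text{where}\quad L(m,q):=\sum_{r=1}^q r\binom{m}{r}.
\]
If the distribution of the elements is known, the answer is exactly $L(m,q)$. For fixed $q$, $L(m,q)\sim m^q/(q-1)!$. At the other extreme, $q=m-1$ requires a stream of expected length $m2^{m-1}-1$.

For the second question, we associate with every pool algorithm an explicit number $W^*$, between $q$ and $L(m,q)$. It is the optimal expected stream length, on the worst source, for algorithms that know the source and follow the pool algorithm round by round. Our main algorithm does not know the source, has no parameters, and is exact. Its expected stream length is at most
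\[
(1+\epsilon)W^*+qm^2/\epsilon\qquad\text{for all }\epsilon\in(0,1],
\]
and it also attains the minimax value above. In addition, it adapts to the source. If some round-by-round emulation, even an approximate one, usually finishes within $t$ iterations on a given source, then ours usually finishes within $O(q^2(m^2+t^2))$ iterations on that source.

Lastly, we drop the round-by-round requirement and allow $k\geq q$ selections. If expected length $T$ is attainable when the distribution of the elements is known, then length $\tilde O(k^2T+km^2)$ is attainable, with probability $0.99$, when it is not. The emulation remains exact.

Our algorithms keep a virtual pool, and exchange each requested element for one that has just arrived, without changing the distribution of the pool. Several known ideas enter here. The simpler exchange is a Gibbs sampling step \citep{GemanGe84}. The adaptive one builds on Metropolis sampling with delayed rejection \citep{TierneyMi99,Mira01}, and it tracks a residual density, as does the greedy rejection sampler of \citet{HarshaJaMcRa07}. Our target density depends on the unknown source, so it cannot be evaluated. We therefore shuffle the rejected elements into the pool, which bounds the residual density by an improving U-statistic \citep{Hoeffding48} for the target.

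There are two close precedents for a single selection. For a known source, \citet{GocFl24} show that the expected waiting time is at least the essential supremum of the density ratio. For an unknown source, \citet{CorreaDuFiSc19} use $m-1$ initial samples to stop on a value distributed as the maximum of $m$ draws. Their rule stops with probability $1/m$ in each step, which corresponds to our value $2m-1$ for $q=1$.

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:simple} determines the worst case, and Section~\ref{sec:ada} presents the adaptive algorithm. Section~\ref{sec:budget} treats arbitrary orders and budgets, and Section~\ref{sec:conc} concludes. Several proofs are deferred to Appendix~\ref{ap:proofs}.

\section{Definitions}\label{sec:def}

Write $[k]=\{1,\ldots,k\}$, $(n)_k=n(n-1)\cdots(n-k+1)$ and $[u]_+=\max\{u,0\}$. For a sequence $R$, its length is $|R|$, and $R_{-i}$ is $R$ without its $i$'th entry $R_i$. Logarithms are natural. The domains $\cX$ of elements and $\cY$ of responses are standard Borel spaces, and all algorithms are measurable. A \emph{source} is a distribution $\cD$ over $\cX\times\cY$, and $\cD_X$ is its marginal on $\cX$. Sources may have atoms, so sets of pairs are counted with multiplicity. Throughout, $1\leq q<m$.

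A \emph{pool algorithm} $\cA_p$ has a random seed $\omega$, and interacts with a pool $S=((x_i,y_i))_{i\in[m]}\sim\cD^m$. In round $r\in[q]$ it selects a new position $I_r\in[m]$, as a function of $\omega$, of all the elements, and of the responses at $I_1,\ldots,I_{r-1}$. Denote the $r$'th selected pair by $z_r$, and let $Z_r=\{z_1,\ldots,z_r\}$. The output is the unordered set $Z_q$. We assume that $\cA_p$ first uses its seed to shuffle the pool. This does not affect the distribution of $(z_1,\ldots,z_q)$.

For $J\subseteq[m]$ of size $r-1$ and $j\notin J$, define the event
\[
E_{J,j}:=\big\{\{I_1,\ldots,I_{r-1}\}=J\text{ and }I_r=j\big\}.
\]
For each $r$ there are $r\binom mr$ such events, and exactly one of them holds. The only responses needed to test $E_{J,j}$ are those in $J$: run $\cA_p$, and stop at its first request outside $J$.

A \emph{stream algorithm} observes the elements of an i.i.d.\ sequence from $\cD$, one in each iteration. It may select the current element and receive its response. It must terminate almost surely and output $q$ of the selected pairs. Let $\niter$ be the number of elements it observes. As in \citet{SabatoHe16}, computation and memory are unrestricted. Except in Section~\ref{sec:budget}, stream algorithms select exactly $q$ elements and stop at the last selection. For these we define $z_r$ and $Z_r$ as above. \emph{Round $r$} consists of the iterations that begin with exactly $r-1$ selections made.

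\begin{definition}
A stream algorithm is \emph{equivalent} to $\cA_p$ on $\cD$ if their outputs have the same distribution. It is \emph{stepwise equivalent} on $\cD$ if, for each $r\in[q]$, the distribution of $(Z_{r-1},z_r)$ is the same for both algorithms. It is an \emph{emulator} of $\cA_p$ if it is equivalent to $\cA_p$ on every source.
\end{definition}

Equivalence is the requirement in the lower bounds of \citet{SabatoHe16}. Stepwise equivalence, which implies it, is the property they establish for their general algorithm. Any algorithm that reproduces the distribution of the sequence $(z_1,\ldots,z_q)$ is stepwise equivalent.

\section{A simple equivalent stream algorithm}\label{sec:simple}

The algorithm $\asub$ (Alg.~\ref{alg:sub}) draws one pool and keeps it. When $\cA_p$ requests an element that has already passed, $\asub$ waits for a substitute that $\cA_p$ would have requested in its place. Only black-box access to $\cA_p$, with a fixed seed, is needed.

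\begin{algorithm}[h]
\caption{Algorithm $\asub$}\label{alg:sub}
\begin{algorithmic}[1]
\STATE Observe $m$ elements, and store them in a pool $S$ in uniformly random order.
\STATE Draw a seed $\omega$, and set $J\leftarrow\emptyset$.
\FOR{$r=1:q$}
\STATE Let $j$ be the position that $\cA_p$ selects in round $r$ on $(S,\omega)$.
\IF{$r=1$ and position $j$ holds the last arrival}
\STATE Select it and record its response.
\ELSE
\STATE Observe elements until finding an $x'$ such that $E_{J,j}$ holds with $x'$ in position $j$.
\STATE Select $x'$, and store it with its response in position $j$.
\ENDIF
\STATE $J\leftarrow J\cup\{j\}$.
\ENDFOR
\STATE Output the pairs in the positions $J$.
\end{algorithmic}
\end{algorithm}

In the analysis, $S$ includes the hidden responses. The following theorem is proved in Appendix~\ref{ap:proofs}.

\begin{theorem}\label{thm:subequiv}
For any $\cA_p$ and $\cD$, the joint distribution of $(S,\omega)$ is the same after each round of $\asub$ as it was initially. Consequently, $\asub$ is stepwise equivalent to $\cA_p$ on $\cD$.
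\end{theorem}

\begin{theorem}\label{thm:subiter}
For any $\cA_p$ and $\cD$, the algorithm $\asub$ has $\E[\niter]\leq m-1+L(m,q)$.
\end{theorem}

\begin{proof}
Let $p_{J,j}=\P[E_{J,j}\mid S_{-j},\omega]$. On $E_{J,j}$, the wait for a substitute is geometric with parameter $p_{J,j}$. As in the analysis of \citet{SabatoHe16}, the probability of a situation cancels against its waiting time. By Theorem~\ref{thm:subequiv}, the expected wait for a substitute in round $r$ is
\[
\sum_{|J|=r-1,\ j\notin J}\E\left[\frac{\one[E_{J,j}]}{p_{J,j}}\right]
=\sum_{|J|=r-1,\ j\notin J}\P[p_{J,j}>0]\leq r\binom mr,
\]
where $0/0=0$. The position of the last arrival is uniform and independent of $(S,\omega)$. Hence the first wait is skipped with probability $1/m$, independently of $(S,\omega)$, and it contributes at most $m-1$ instead of $m$. Adding the $m$ initial elements gives the bound.
\end{proof}

\subsection{An exactly matching lower bound}

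The bound of Theorem~\ref{thm:subiter} cannot be lowered at all, even by algorithms that select in a different order from $\cA_p$. We start from two ideas of \citet{SabatoHe16}: a special element identifies the elements selected before it, and the responses prevent selecting it early. We make the special elements rare, so that each one can identify its predecessors completely. We also prevent selecting them late, so that the costs of all the rounds add up. A third kind of element forces an initial delay of $m-1$ iterations. The proof is in Appendix~\ref{ap:proofs}.

\begin{theorem}\label{thm:lower}
For all $1\leq q<m$ there is a pool algorithm $\cA_p$ on countable domains such that for every $\eta>0$, some finitely supported source $\cD$ satisfies the following.
\begin{enumerate}
\item[(a)] Any stream algorithm with $q$ selections that is equivalent to $\cA_p$ on $\cD$ has $\E[\niter]\geq L(m,q)-\eta$ on $\cD$.
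\item[(b)] Any emulator of $\cA_p$ with $q$ selections has $\E[\niter]\geq m-1+L(m,q)-\eta$ on $\cD$.
\end{enumerate}
With binary responses, (a) holds with $q\binom mq$ in place of $L(m,q)$.
\end{theorem}

\section{An equivalent algorithm that adapts to the pool algorithm}\label{sec:ada}

$\asub$ can be far from optimal for a given pool algorithm. Let $\cX=[0,1)$, and suppose that $\cA_p$ shuffles the pool and then reads a sequence of $q$ distinct positions off the fractional part of the sum of the elements, with one interval for each sequence. The selected pairs are i.i.d., so a stream of length $q$ suffices. Yet on the uniform source all $p_{J,j}$ are positive, and $\asub$ attains its worst case. The reason is that it insists on one particular set of unselected elements. The next algorithm considers more such sets the longer it waits.

The \emph{state} of $\cA_p$ in round $r$ is a triple $(h,x,R)$. Here $h$ lists the $r-1$ pairs selected so far, $x$ is the element requested now, and the \emph{reserve} $R$ lists the other $m-r$ elements. Both lists are in uniformly random order. We also view $(h,x,R)$ as a pool, in this order, whose first $r-1$ responses are known. Let $E_r:=E_{[r-1],r}$, and define
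\[
a_r(h,x,R):=r\binom mr\,\P_\omega[E_r\text{ holds on the pool }(h,x,R)].
\]
This function does not depend on $\cD$, and it is symmetric in the entries of $h$ and in those of $R$. For $|R|\geq m-r$, let $\bar a_r(h,x,R)$ be the average of $a_r(h,x,R')$ over all subsequences $R'$ of $R$ of length $m-r$.

We write $\E_0$ for expectation over independent inputs: $H\sim\cD^{r-1}$, and $X,X_1,X_2,\ldots$ and the entries of $R$ are drawn from $\cD_X$. Densities are taken with respect to this product measure. By symmetry, the state in round $r$ is distributed as an i.i.d.\ pool conditioned on $E_r$. Hence it has density $a_r$.

For a fixed $r$, define $g_0:=a_r$, and for $\ell\geq0$ and $|R|=m-r+\ell+1$,
\begin{equation}\label{eq:g}
g_{\ell+1}(h,x,R):=\frac1{|R|}\sum_{i=1}^{|R|}\big[g_\ell(h,x,R_{-i})-g_\ell(h,R_i,R_{-i})\big]_+ .
\end{equation}
The procedure $\rep_r$ (Alg.~\ref{alg:rep}) uses these functions to exchange $x$ for a new arrival, and $\aada$ (Alg.~\ref{alg:ada}) calls it in each round. Evaluating $g_\ell$ requires the selection probabilities of $\cA_p$. If $\cA_p$ is deterministic apart from its shuffle, or has finitely many seeds, finitely many black-box calls suffice. We do not claim that this is computationally efficient.

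\begin{algorithm}[h]
\caption{Procedure $\rep_r(h,x,R)$}\label{alg:rep}
\begin{algorithmic}[1]
\STATE $\ell\leftarrow0$.
\LOOP
\STATE Observe an element $x'$.
\STATE With probability $\min\{1,g_\ell(h,x',R)/g_\ell(h,x,R)\}$, select $x'$ and exit the loop.
\STATE Insert $x'$ into $R$ at a uniformly random position, and set $\ell\leftarrow\ell+1$.
\ENDLOOP
\WHILE{$\ell>0$}
\STATE $\ell\leftarrow\ell-1$.
\STATE Draw $i$ with probability proportional to $[g_\ell(h,x',R_{-i})-g_\ell(h,R_i,R_{-i})]_+$, and set $R\leftarrow R_{-i}$.
\ENDWHILE
\STATE Return $(h,x',R)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Algorithm $\aada$}\label{alg:ada}
\begin{algorithmic}[1]
\STATE Observe $m$ elements, start $\cA_p$ on them, and let $(h,x,R)$ be its state in round $1$.
\FOR{$r=1:q$}
\STATE If $r=1$ and $\cA_p$ requested the last arrival, select it. Otherwise, set $(h,x,R)\leftarrow\rep_r(h,x,R)$.
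\STATE Let $y$ be the response of the selected element.
\IF{$r<q$}
\STATE Run $\cA_p$ on the pool $(h,x,R)$ with fresh seeds, until $E_r$ holds.\label{step:seed}
\STATE Give this run the response $y$, and let $(h,x,R)$ be its state in round $r+1$.
\ENDIF
\ENDFOR
\STATE Output the selected pairs.
\end{algorithmic}
\end{algorithm}

All the results on $\aada$ follow from the next lemma.

\begin{lemma}\label{lem:rep}
Suppose that the input of $\rep_r$ has density $a_r$, and let $T_r$ be the number of elements it observes. Then $T_r$ is almost surely finite, and the returned triple has density $a_r$. Moreover, for all $\ell\geq0$ and $s\geq1$, with $|R|=m-r+\ell$,
\begin{equation}\label{eq:key}
s\,\P[T_r\geq\ell+s]\ \leq\ \sum_{i=\ell}^{\ell+s-1}\P[T_r>i]\ \leq\ \E_0\Big[\max_{j\in[s]}\bar a_r(H,X_j,R)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_\ell$ be the distribution of $(h,x,R)$ after $\ell$ rejections, restricted to the event $T_r>\ell$. We claim that it has density $g_\ell$. If this holds for $\ell$, then the density of $(h,x,R,x')$ on a further rejection is $[g_\ell(h,x,R)-g_\ell(h,x',R)]_+$. Inserting $x'$ at a random position gives Eq.~(\ref{eq:g}), and the claim follows by induction.

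Define $\Psi_\ell(s):=\E_0[\max_{j\in[s]}g_\ell(H,X_j,R)]$, so that $\Psi_\ell(1)=\P[T_r>\ell]$. A maximum of averages is at most the average of the maxima, and $\max_j[u_j-v]_+=\max\{u_1,\ldots,u_s,v\}-v$. Under $\E_0$, the entry $R_i$ is one more independent draw from $\cD_X$. Therefore Eq.~(\ref{eq:g}) gives
\[
\Psi_{\ell+1}(s)\leq\Psi_\ell(s+1)-\Psi_\ell(1).
\]
Iterating, $\sum_{i=\ell}^{\ell+s-1}\Psi_i(1)\leq\Psi_\ell(s)$. Dropping the subtracted term in Eq.~(\ref{eq:g}) shows by induction that $g_\ell\leq\bar a_r$. This proves the second inequality in Eq.~(\ref{eq:key}), and the first holds since $\P[T_r>i]$ is non-increasing. Since $\bar a_r$ is bounded, $T_r$ is almost surely finite.

It remains to find the distribution of the returned triple. On the event $T_r=\ell+1$, the density of $(h,x,R,x')$ is $\min\{g_\ell(h,x,R),g_\ell(h,x',R)\}$, which is symmetric in $x$ and $x'$. Thus the restricted distribution $\alpha_\ell$ of the new triple has density
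\[
(h,x,R)\mapsto\int\min\{g_\ell(h,x,R),g_\ell(h,u,R)\}\,\cD_X(du).
\]
Let $K_\ell$ be the Markov kernel of the deletion step that uses $g_\ell$. It is well defined wherever $g_{\ell+1}>0$, and it leads to a triple with $g_\ell>0$. Under $\nu_{\ell+1}$, the joint density of the triple and the deleted index $i$ is $|R|^{-1}[g_\ell(h,x,R_{-i})-g_\ell(h,R_i,R_{-i})]_+$. Integrating out $R_i$ and summing over $i$, we find that $\nu_{\ell+1}K_\ell$ has density
\[
(h,x,R)\mapsto\int[g_\ell(h,x,R)-g_\ell(h,u,R)]_+\,\cD_X(du).
\]
Hence $\alpha_\ell=\nu_\ell-\nu_{\ell+1}K_\ell$. The distribution of the returned triple, restricted to $T_r\leq t$, is therefore
\[
\sum_{\ell=0}^{t-1}\alpha_\ell K_{\ell-1}\cdots K_0=\nu_0-\nu_tK_{t-1}\cdots K_0 .
\]
The last term has mass $\P[T_r>t]$, which tends to zero.
\end{proof}

\begin{theorem}\label{thm:adaequiv}
For any $\cA_p$ and $\cD$, the triple held by $\aada$ in round $r$ has density $a_r$, both before and after the exchange. Consequently, $\aada$ is stepwise equivalent to $\cA_p$ on $\cD$.
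\end{theorem}

The proof is in Appendix~\ref{ap:proofs}. We set $T_1=0$ when the first exchange is skipped. Then $\niter=m+\sum_rT_r$, and Eq.~(\ref{eq:key}) holds in every round.

To state the bound on the number of iterations, define
\[
f^{\cD}_r(h,x):=\E_{R\sim\cD_X^{m-r}}[a_r(h,x,R)].
\]
This is the joint density of the history and the requested element in round $r$ of $\cA_p$. Let
\[
W(\cD):=\sum_{r=1}^q\E_{H\sim\cD^{r-1}}\Big[\esssup_{x\sim\cD_X}f^{\cD}_r(H,x)\Big],
\qquad W^*:=\sup_{\cD}W(\cD).
\]
Each $f_r^{\cD}$ is a probability density bounded by $r\binom mr$, so $q\leq W(\cD)\leq L(m,q)$.

\begin{theorem}\label{thm:adaiter}
For any $\cA_p$, any $\cD$ and any $\epsilon\in(0,1]$, the algorithm $\aada$ has
\[
\E[\niter]\leq\min\big\{m-1+L(m,q),\ (1+\epsilon)W^*+qm^2/\epsilon\big\}.
\]
\end{theorem}

\begin{proof}
Letting $s\to\infty$ in Eq.~(\ref{eq:key}) gives, for every $\ell\geq0$,
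\[
\E[T_r]\leq\ell+V_r,\qquad V_r:=\E_0\Big[\esssup_{x\sim\cD_X}\bar a_r(H,x,R)\Big],\quad|R|=m-r+\ell .
\]
For $\ell=0$ this is at most $r\binom mr$. The first exchange is skipped with probability $1/m$, independently of the state, and the first bound follows as in Theorem~\ref{thm:subiter}.

For the second bound, we compare $\sum_rV_r$ with the value of $W$ on an empirical source. Let $n=m-1+\ell$ and $M\sim\cD^n$, and let $\hat\cD_M$ be the empirical distribution of $M$. For $\eta\in(0,1)$, set $\cD'=(1-\eta)\hat\cD_M+\eta\cD$. For an injection $\iota:[r-1]\to[n]$, let $h_\iota$ list the pairs of $M$ indexed by $\iota$, and let $R_\iota$ list the other $n-r+1$ elements of $M$. Keeping only the reserves that consist of different entries of $R_\iota$, we get for every $x$
\[
f_r^{\cD'}(h_\iota,x)\geq\Big(\frac{1-\eta}n\Big)^{m-r}(n-r+1)_{m-r}\;\bar a_r(h_\iota,x,R_\iota).
\]
As measures, $(\cD')^{r-1}\geq(\frac{1-\eta}{n})^{r-1}\sum_\iota\delta_{h_\iota}$. Also, an essential supremum under $\cD'_X$ is at least the one under $\cD_X$, since $\cD'\geq\eta\cD$. Using $(n)_{r-1}(n-r+1)_{m-r}=(n)_{m-1}$, we obtain
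\[
W^*\geq W(\cD')\geq(1-\eta)^{m-1}\frac{(n)_{m-1}}{n^{m-1}}
\sum_{r=1}^q\frac1{(n)_{r-1}}\sum_\iota\esssup_{x\sim\cD_X}\bar a_r(h_\iota,x,R_\iota).
\]
For each $\iota$, the expectation over $M$ of the last essential supremum is $V_r$. Letting $\eta\to0$,
\[
W^*\geq\frac{(n)_{m-1}}{n^{m-1}}\sum_rV_r\geq\Big(1-\frac{(m-1)^2}{2n}\Big)\sum_rV_r .
\]
Take $\ell=\lfloor(m-1)^2/\epsilon\rfloor$. Then $n\geq(m-1)^2/\epsilon$, so $\sum_rV_r\leq W^*/(1-\epsilon/2)\leq(1+\epsilon)W^*$. Since $m+q\ell\leq qm^2/\epsilon$, the second bound follows.
\end{proof}

\subsection{A lower bound for every pool algorithm}

The leading term in Theorem~\ref{thm:adaiter} is necessary for every pool algorithm. For $q=1$, the next lower bound is Theorem~III.1 of \citet{GocFl24}. The proof, in Appendix~\ref{ap:proofs}, applies their argument to each history.

\begin{theorem}\label{thm:known}
For any $\cA_p$ and $\cD$, every stream algorithm that is stepwise equivalent to $\cA_p$ on $\cD$ has $\E[\niter]\geq W(\cD)$. Equality is attained by an algorithm that knows only $\cD_X$.
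\end{theorem}

Let $N^*$ be the infimum of $\sup_\cD\E[\niter]$ over the algorithms that are stepwise equivalent to $\cA_p$ on all sources. Choosing $\epsilon=\min\{1,m\sqrt{q/W^*}\}$ in Theorem~\ref{thm:adaiter} gives
\[
W^*\leq N^*\leq W^*+2m\sqrt{qW^*}+qm^2 .
\]
Thus $N^*=(1+o(1))W^*$ whenever $W^*/(qm^2)\to\infty$. Also, Theorems~\ref{thm:lower}(a) and~\ref{thm:known} together show that the minimax length for a known marginal is exactly $L(m,q)$.

\subsection{Bounds for individual sources}

A pool algorithm may be hard to emulate on some sources and easy on others. One might hope to replace $W^*$ by $W(\cD)$ in Theorem~\ref{thm:adaiter}. No emulator achieves this, since an easy source can look like a hard one for a long time. The proof of the following theorem is in Appendix~\ref{ap:proofs}.

\begin{theorem}\label{thm:nolocal}
For all $1\leq q<m$ there are a pool algorithm and a source $\cD$ with $W(\cD)\leq2q$, such that on $\cD$, every emulator with $q$ selections has
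\[
\P\Big[\niter>\Big\lfloor\Big(\tfrac1{32}\tbinom{m-1}{q}\Big)^{1/3}\Big\rfloor\Big]\geq\frac14 .
\]
\end{theorem}

On a single source, we therefore compare $\aada$ with other algorithms that must work for all sources. These may be tuned for speed on this particular source, and they may be approximate.

\begin{theorem}\label{thm:source}
Let $\cB$ be a stream algorithm with $q$ selections. Suppose that on every finitely supported source, and for every $r$, the distributions of $(Z_{r-1},z_r)$ under $\cB$ and under $\cA_p$ are within total variation distance $\epsilon$. Let $\cD$ be a source on which $\cB$ has $\P[\niter>t]\leq\delta$, for an integer $t$. Then for every $\gamma\in(0,1)$, the algorithm $\aada$ satisfies on $\cD$
\[
\P\big[\niter>3q^2(m^2+t^2)/\gamma\big]\leq q(\epsilon+\delta)+\gamma .
\]
\end{theorem}

\begin{proof}
Let $s=\lceil q(m^2+t^2)/\gamma\rceil$ and $n=m+s$, and fix $r$. For $|R|=n-r$, let $\phi(h,x,R)$ be the probability that the first of $x,X_2,\ldots,X_s$ maximizes $\bar a_r(h,\cdot,R)$, with ties broken uniformly. By symmetry,
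\begin{equation}\label{eq:phi}
\E_{X\sim\cD_X}[\phi(h,X,R)]=1/s\qquad\text{for all }h,R.
\end{equation}
Likewise $\E_0[\max_{j\in[s]}\bar a_r(H,X_j,R)]=s\,\E_0[\bar a_r\phi]$, where both functions are evaluated at $(H,X,R)$. So Eq.~(\ref{eq:key}) with $\ell=s$ gives $\P[T_r\geq2s]\leq\E_0[\bar a_r\phi]$.

Let $M\sim\cD^n$. For a set $Z$ of $r-1$ pairs and a pair $z=(x,y)$, define $F_M(Z,z)\in[0,1]$ as follows. If $Z$ together with $z$ is contained in $M$, counting multiplicities, then $F_M(Z,z)=\phi(Z,x,R)$, where $R$ lists the elements of the remaining pairs. Otherwise $F_M(Z,z)=0$. This is well defined since $\phi$ is symmetric in $h$ and in $R$.

Now $\bar a_r$ is the density of the state of $\cA_p$ after $s$ fresh elements are shuffled into its reserve. Hence $\E_0[\bar a_r\phi]=\E[F_M(Z_{r-1},z_r)]$, where $\cA_p$ runs on $m$ pairs drawn from $M$ without replacement. Drawing with replacement instead changes this expectation by at most the probability of a repeated index, which is at most $\binom m2/n$ \citep[cf.][]{DiaconisFr80}. Given $M$, the source is now $\hat\cD_M$, which is finitely supported. Replacing $\cA_p$ by $\cB$ therefore changes the expectation by at most a further $\epsilon$.

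Except with probability $\binom t2/n$, the first $t$ indices drawn for $\cB$ are distinct. Condition on them. By symmetry we may take them to be $1,\ldots,t$, so the first $t$ pairs in the stream are i.i.d.\ from $\cD$. Except with probability $\delta$, $\cB$ makes its $r$'th selection by iteration $t$. In that case
\[
F_M(Z_{r-1},z_r)\leq\sum_{u=1}^t\one[\text{iteration $u$ is in round $r$}]\,\phi(Z_{r-1},x_u,R^{(u)}),
\]
where $R^{(u)}$ lists the elements of $M$ outside position $u$ and the $r-1$ positions selected earlier. In the $u$'th term, the indicator, $Z_{r-1}$ and $R^{(u)}$ are determined by $M_{-u}$ and the seed of $\cB$. By Eq.~(\ref{eq:phi}), this term has expectation at most $1/s$. Altogether,
\[
\P[T_r\geq2s]\leq\epsilon+\delta+\frac{\binom m2+\binom t2+t}{s}\leq\epsilon+\delta+\frac\gamma q .
\]
A union bound over $r$ completes the proof, since $m+q(2s-1)\leq3q^2(m^2+t^2)/\gamma$.
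\end{proof}

\section{Arbitrary selection orders and larger budgets}\label{sec:budget}

For a specific pool algorithm, a stream algorithm may gain by selecting in a different order, or by making extra selections. We now show that whatever can be gained in this way with a known marginal can also be gained, approximately, with an unknown one. The idea is to run the algorithm for a known marginal on the empirical marginal of a large pool. This defines a new pool algorithm, which $\aada$ emulates quickly. In this section only the distribution of the output is constrained.

\begin{theorem}\label{thm:budget}
Let $q\leq k\leq m$. Suppose that for each finitely supported distribution $P$ on $\cX$ there is a stream algorithm $\cB_P$, depending measurably on $P$, with at most $k$ selections. Suppose that on every finitely supported source with marginal $P$, it is equivalent to $\cA_p$ and has $\E[\niter]\leq T$. Let $\gamma\in(0,1)$, and let $n$ be an integer with
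\[
n\geq m^2/\gamma\qquad\text{and}\qquad n/\log n\geq24k(T+2k)/\gamma .
\]
Then $\cA_p$ has an emulator that never selects more than $k+q$ elements, and that on every source, with probability at least $1-\gamma$, selects $k$ elements and observes at most $(2k+1)n$ elements.
\end{theorem}

For the smallest such $n$, the stream length is $O((k^2T+km^2)/\gamma)$ up to a logarithmic factor. The proof is in Appendix~\ref{ap:proofs}. The main difficulty is that $\cB_P$ may change completely when one element of the pool is exchanged. An entropy argument shows that the averaging performed by $\rep_r$ removes this instability.

\section{Conclusions}\label{sec:conc}

The worst-case expected stream length for emulating a pool algorithm with no extra selections is exactly $m-1+L(m,q)$, and only $m-1$ of it is due to the unknown source. A single algorithm attains this value and is also nearly optimal for each pool algorithm, among stepwise equivalent algorithms. Several questions remain. We do not know whether the additive term $qm^2/\epsilon$ can be made linear in $m$, or when $\aada$ can be implemented efficiently. For algorithms that may reorder their selections, Theorem~\ref{thm:budget} loses a factor of about $k^2$, and it bounds the length in probability. It would be interesting to obtain a factor $1+\epsilon$ in expectation there as well.

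\appendix
\section{Additional Proofs}\label{ap:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:subequiv}]
Initially $S\sim\cD^m$, independently of $\omega$. Suppose that this holds at the start of round $r$. By the test in the previous round, $J$ is the set of the first $r-1$ positions that $\cA_p$ selects on $(S,\omega)$. So the algorithm uses the pair $(J,j)$ exactly when $E_{J,j}$ holds.

Fix $(J,j)$, and condition on $E_{J,j}$, $S_{-j}$ and $\omega$. The event $E_{J,j}$ does not depend on the response in position $j$. Let $G$ be the set of elements which, placed in position $j$, make it hold. Almost surely $\cD_X(G)>0$, and the pair in position $j$ is distributed as $\cD$ conditioned on $G\times\cY$. The rest of the stream is i.i.d.\ and independent of the past, so its first pair in $G\times\cY$ has the same distribution. The exchange therefore preserves the distribution of $(S,\omega)$. In round $1$ it is skipped on an event independent of $(S,\omega)$, which also preserves the distribution.

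After round $r$, the value of $(Z_{r-1},z_r)$ for $\asub$ equals its value for $\cA_p$ on the current $(S,\omega)$. This gives stepwise equivalence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are three kinds of elements. The \emph{ordinary} elements are the positive integers. There is a \emph{pointer} $p_A$ for every set $A$ of at most $q-1$ distinct ordinary elements, including $A=\emptyset$. There is a \emph{blocker} $\bar w$ for every ordinary element or pointer $w$. The responses are the non-negative integers. The pool algorithm follows two rules, and acts in any fixed way on pools that they do not cover.
\begin{itemize}
\item Suppose that the pool consists of a pointer $p_A$ and $m-1$ ordinary elements. If these are distinct and include $A$, the algorithm first selects the members of $A$. If all of them respond $0$, it then selects $p_A$, receives a response $y$, and completes its output with ordinary elements other than $y$. In every other case it selects only ordinary elements.
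\item Suppose that the pool contains at least one copy of $\bar w$, no other blocker, and exactly one copy of $w$. Then the algorithm does not select $w$.
\end{itemize}
Both rules can be followed because $q\leq m-1$.

Fix an integer $n>m^2$ and a sufficiently small $\rho\in(0,1/n)$. The source $\cD$ gives mass $\rho$ to each pointer $p_A$ with $A\subseteq[n]$, and spreads the remaining mass uniformly over $[n]$. An ordinary element responds $1$ with probability $1/n$, and $0$ otherwise. The response of a pointer is uniform on $[n]$. Below, the constants in $O(\rho)$ and $O(\rho^2)$ depend only on $m$ and $n$.

Consider a stream algorithm with $q$ selections that is equivalent to $\cA_p$ on $\cD$. Let $N_r$ be the length of its $r$'th round. Call its selection of $p_A$ \emph{proper} if the pairs selected earlier are exactly $\{(v,0):v\in A\}$. We prove three claims.

\textbf{Claim 1.} \emph{With probability $1-O(\rho^2)$, the first selection of a pointer, if there is one, is proper.}

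Call an output \emph{illegal} if one of the following holds:
\begin{enumerate}
\item[(i)] it contains two pointers;
\item[(ii)] it contains $p_A$, but not the pair $(v,0)$ for some $v\in A$;
\item[(iii)] it contains a pair $(p_A,y)$, and more than $\one[y\in A]$ copies of the ordinary element $y$.
\end{enumerate}
On $\cD$, the output of $\cA_p$ can be illegal only if the pool contains two pointers. So both algorithms produce an illegal output with probability $O(\rho^2)$.

Suppose that the first selected pointer is $p_A$, and that this selection is not proper. If $(v,0)$ has not been selected for some $v\in A$, then with conditional probability at least $n^{-q}$ all ordinary elements selected later respond $1$, and (ii) holds. Otherwise, the algorithm holds an extra ordinary element $v$, possibly a second copy of a member of $A$. With conditional probability $1/n$ the pointer responds $v$, and (iii) holds. The probability of an improper first pointer is thus at most $n^q\cdot O(\rho^2)$, which proves the claim.

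\textbf{Claim 2.} \emph{Let $G_r$ be the event that the $r$'th selection is a proper selection of a pointer. Then}
\begin{equation}\label{eq:proper}
\rho\,\E[N_r]\ \geq\ \P[G_r]\ \geq\ \rho\Big(1-\frac{m^2}n\Big)r\binom mr-O(\rho^2).
\end{equation}

In each iteration of round $r$, at most one pointer could be selected properly, and it arrives with probability $\rho$. This gives the first inequality.

For the second, $m-1$ independent ordinary pairs have distinct elements and zero responses with probability at least $1-m^2/n$. Given such pairs, there are $\binom{m-1}{r-1}$ pointers $p_A$ with $|A|=r-1$ that $\cA_p$ selects when they complete the pool. The pointer can be in any of $m$ positions, and $m\binom{m-1}{r-1}=r\binom mr$. So the right-hand side of Eq.~(\ref{eq:proper}) bounds from below the probability that the output contains exactly one pointer, and that its set has size $r-1$. By equivalence, this also holds for the stream algorithm. Claim 1 now gives the second inequality.

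Summing Eq.~(\ref{eq:proper}) over $r$ gives $\E[\niter]\geq(1-m^2/n)L(m,q)-O(\rho)$. Taking $n$ large and then $\rho$ small proves (a). For binary responses, keep only the pointers with $|A|=q-1$, and let them respond $0$. There is then no room for an extra ordinary element in Claim 1, so Eq.~(\ref{eq:proper}) still holds for $r=q$.

\textbf{Claim 3.} \emph{Let $t\leq m-1$, and let $x_1,\ldots,x_t$ be elements other than blockers, with $x_t\notin\{x_1,\ldots,x_{t-1}\}$. On this prefix, an emulator with $q$ selections makes its first selection at iteration $t$ with probability zero.}

Suppose that the probability is $c>0$. For a small $\theta$, consider the source with mass $\theta$ on each distinct value among $x_1,\ldots,x_{t-1}$, mass $\theta^m$ on $x_t$, and the remaining mass on the blocker of $x_t$. All responses are $0$. The emulator outputs $x_t$ with probability at least $c\,\theta^{m+t-1}\geq c\,\theta^{2m-2}$. The pool algorithm outputs $x_t$ only if the pool contains two copies of it, or contains it and no blocker. This has probability at most $\binom m2\theta^{2m}+m\theta^m(m\theta)^{m-1}$. Letting $\theta\to0$ gives a contradiction, which proves the claim.

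Now run an emulator on $\cD$. By Claim 3, a selection before iteration $m$ requires a repetition among the first $m-1$ elements, so $\P[N_1\geq m]\geq1-m^2/n$. If the first selection comes before iteration $m$ and is $p_\emptyset$, then $p_\emptyset$ itself is repeated, which has probability $O(\rho^2)$. Hence $\P[G_1]\leq\rho\sum_{t\geq m}\P[N_1\geq t]+O(\rho^2)$. Together with Eq.~(\ref{eq:proper}),
\[
\E[N_1]=\sum_{t=1}^{m-1}\P[N_1\geq t]+\sum_{t\geq m}\P[N_1\geq t]\geq\Big(1-\frac{m^2}n\Big)(2m-1)-O(\rho).
\]
Adding the bounds for $r\geq2$, and choosing $n$ and $\rho$ as before, proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaequiv}]
The initial triple has density $a_1$. By symmetry, the event that $\cA_p$ requests the last arrival has probability $1/m$, and is independent of this triple.

Suppose that the triple has density $a_r$ before the exchange in round $r$. By Lemma~\ref{lem:rep}, it has density $a_r$ afterwards. The exchange does not use the response $y$ of the selected element $x$. So given the triple, $y$ has the conditional distribution of a response to $x$ under $\cD$. Thus $(h,x,y,R)$ is distributed as the corresponding part of a pool $S\sim\cD^m$, conditioned on $E_r$. In particular, $(Z_{r-1},z_r)$ is distributed as for $\cA_p$.

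Step~\ref{step:seed} terminates almost surely, since $a_r(h,x,R)>0$ almost surely. It draws the seed from its conditional distribution given the pool and $E_r$. The resulting run is therefore distributed as a run of $\cA_p$ conditioned on $E_r$. By symmetry among the events $E_{J,j}$, this conditioning does not affect the distribution of the state in round $r+1$. That state thus has density $a_{r+1}$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Fix $r$ and a stepwise equivalent algorithm with $\E[\niter]<\infty$. Let $H$ list its first $r-1$ selected pairs in random order, and let $X$ be its $r$'th selected element. Then $(H,X)$ has density $f_r^\cD$. Define a measure on histories by
\[
\mu(A):=\sum_{t\geq1}\P[\text{iteration $t$ is in round $r$, and }H\in A].
\]
Its total mass is the expected length of round $r$. Each arriving element is independent of the past, so $\P[(H,X)\in C]\leq(\mu\otimes\cD_X)(C)$ for every measurable $C$. Let $w$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\cD^{r-1}$. The singular part is carried by a $\cD^{r-1}$-null set of histories. Applying the inequality to sets $C$ that avoid these histories gives $f_r^\cD(h,x)\leq w(h)$ almost everywhere. So the $r$'th term of $W(\cD)$ is at most $\int w\,d\cD^{r-1}$, which is at most the mass of $\mu$. Summing over $r$ proves the lower bound.

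For the upper bound, note that $f_r^\cD$ and $c_r(h):=\esssup_{x\sim\cD_X}f_r^\cD(h,x)$ depend only on $\cD_X$. Given the history $h$, select an arriving $x$ with probability $\min\{1,f_r^\cD(h,x)/c_r(h)\}$. This is rejection sampling from the correct conditional distribution, so by induction the algorithm is stepwise equivalent. The randomly ordered history has density $e_r(h):=\E_{X\sim\cD_X}[f_r^\cD(h,X)]$, and the expected wait given $h$ is $c_r(h)/e_r(h)$. Since $c_r(h)=0$ whenever $e_r(h)=0$, round $r$ has expected length $\E_0[c_r(H)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolocal}]
Let $Q=\binom{m-1}q$ and $t=\lfloor(Q/32)^{1/3}\rfloor$. We may assume that $t\geq1$. Elements are points $(u,w)\in[0,1)^2$, where $w$ is called the \emph{key}, and all responses are $0$. The pool algorithm sets aside a uniformly random member of the pool and reads its key $w$. It calls a set $J$ of $q$ other positions \emph{good} if $(w+\sum_{j\in J}u_j)\bmod1<1/Q$. It selects a uniformly random good set if there is one, and a uniformly random $q$-set otherwise, in random order.

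Let $\cD_X$ be uniform. Each of the $Q$ candidate sets is good with probability $1/Q$, independently of its own elements. So the good sets contribute at most $1$ to the density of the selected sequence, and the other case contributes at most $1$. Hence $f_r^\cD\leq2$ almost everywhere, and $W(\cD)\leq2q$.

Now draw $K=4t^2$ independent uniform keys. Let $\cD'$ be the source in which $u$ is uniform, and $w$ is independently uniform among these keys. Under $\cD'$, the events that different sets are good are pairwise independent, and each has probability $1/Q$. The number of good sets has mean $1$ and second moment at most $2$, so it is positive with probability at least $1/2$. Therefore, with probability at least $1/2$, the sum of the values $u$ in the output lies, modulo $1$, in a set $F$ determined by the $K$ keys, of measure at most $K/Q$.

The same holds for the output of an emulator. In each iteration of its last round, the arriving element completes a sum in $F$ with probability at most $K/Q$. So on $\cD'$ we have $\P[\niter>t]\geq1/2-tK/Q\geq3/8$. Averaged over the keys, the first $t$ pairs from $\cD'$ are within total variation distance $\binom t2/K\leq1/8$ of $\cD^t$. Hence $\P[\niter>t]\geq1/4$ on $\cD$.
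\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
We may assume that $\cD_X$ has no atoms, by attaching to each element an independent uniform tag, which $\cA_p$ and the algorithms $\cB_P$ ignore. The hypothesis carries over to tagged sources. Indeed, for an algorithm that ignores tags, the tags in the output are conditionally independent given the untagged output, each with its conditional distribution given its pair.

\textbf{The auxiliary pool algorithm.} Define $\cA'$, with pool size $n$ and $k$ selections, as follows. Given a pool $M$, let $P$ be the empirical distribution of its elements. $\cA'$ repeatedly draws independent uniform positions in $[n]$, and feeds their elements to $\cB_P$. When $\cB_P$ selects a position for the first time, $\cA'$ selects it. When it selects a position again, $\cA'$ reuses the response. If $\cB_P$ stops before $k$ different positions are selected, $\cA'$ continues drawing, and selects every new position until it has $k$.

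The source seen by $\cB_P$ is $\hat\cD_M$. Since $n\geq2k$, the expected number of draws is at most $T':=T+2k$ for every $M$. The assumptions also give $\log n\geq1$ and $T'\leq n$.

\textbf{The emulator.} Let $\pi_M$ and $\pi^0_M$ be the output distributions of $\cA_p$ on $m$ pairs drawn from $M$ with and without replacement, respectively. Then $\pi_M\geq\kappa\pi_M^0$, where $\kappa=(n)_m/n^m\geq1-\gamma/2$. The output $O$ of $\cB_P$ inside $\cA'$ has distribution $\pi_M$.

The emulator applies $\aada$ to $\cA'$. After the last selection, it reruns $\cA'$ on the final pool with fresh seeds until $E_k$ holds, and completes the simulation of $\cB_P$ in this run to obtain $O$. By Theorem~\ref{thm:adaequiv} and its proof, the set of elements in the final pool and the output $O$ are jointly distributed as in a run of $\cA'$ on $M\sim\cD^n$. With probability $\kappa\pi^0_M(O)/\pi_M(O)$, the emulator outputs $O$. Otherwise it runs $\asub$ for $\cA_p$ from the start, using $q$ more selections.

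The elements of $M$ are almost surely distinct, and a run of $\cA_p$ that outputs $O$ sees only the responses in $O$. So the acceptance probability can be computed from $O$ and the elements of $M$. It is zero if $O$ repeats an element. The distribution of $O$, restricted to acceptance, is $\kappa\,\E[\pi^0_M]$. Since $\E[\pi_M^0]$ is the output distribution of $\cA_p$ on $\cD$, the emulation is exact. The algorithm $\asub$ is used with probability $1-\kappa\leq\gamma/2$.

\textbf{The number of iterations.} From here on, $a_r$, $\bar a_r$ and $T_r$ refer to $\cA'$. It suffices to prove that $\sum_{r=1}^k\P[T_r\geq2n]\leq\gamma/2$.

Fix $r$, and let $d=n-r+1\geq n/2$. Let $\tau_r\geq1$ be the expected number of draws that $\cA'$ makes while exactly $r-1$ positions are selected, so that $\sum_r\tau_r\leq T'$. For $U\in\cX^d$, let $b_0(h,U)$ be $\binom n{r-1}$ times the expected number of draws made on the pool $(h,U)$ while the set of selected positions is $[r-1]$. This function is symmetric in $U$, and
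\[
\E_0[b_0]=\tau_r,\qquad b_0\leq\binom n{r-1}T'\leq n^k .
\]
Each draw hits position $r$ with probability $1/n$, and $r\binom nr/n\leq\binom n{r-1}$. Therefore $a_r(h,x,R)\leq b_0(h,(x,R))$.

For $|U|=d+\ell$, let $b_\ell(h,U)$ be the average of $b_0(h,U')$ over the subsequences $U'$ of length $d$. For $\ell\leq n$, a fraction $d/(d+\ell)\geq1/3$ of these contain the first entry. Hence
\begin{equation}\label{eq:ab}
\bar a_r(h,x,R)\leq3\,b_\ell(h,(x,R))\qquad\text{for }|R|=n-r+\ell .
\end{equation}

We next find an $\ell$ for which a single entry has little influence on $b_\ell$. Define
\[
\Delta_\ell:=\E_0\Big[\Big(\sqrt{b_\ell(H,(X,R))}-\sqrt{b_{\ell-1}(H,R)}\Big)^2\Big].
\]
The bound $\log z\leq z-1$ implies $(\sqrt u-\sqrt v)^2\leq v\log(v/u)-v+u$. Apply this with $u=b_\ell(h,U)$ and $v=b_{\ell-1}(h,U_{-i})$, and average over $i$. The average of $v$ is $u$, so
\[
\Delta_\ell\leq\E_0[b_{\ell-1}\log b_{\ell-1}]-\E_0[b_\ell\log b_\ell],
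\]
where $0\log0=0$. We have $\E_0[b_0\log b_0]\leq\tau_rk\log n$. By Jensen's inequality, $\E_0[b_n\log b_n]\geq\tau_r\log\tau_r\geq0$. Summing over $\ell\in[n]$, some $\ell\in[n]$ has $\Delta_\ell\leq\tau_rk(\log n)/n$.

Fix this $\ell$. Using $u\leq2v+2(\sqrt u-\sqrt v)^2$, and bounding a maximum by a sum,
\[
\E_0\Big[\max_{j\in[n]}b_\ell(H,(X_j,R))\Big]\leq2\tau_r+2n\Delta_\ell\leq4\tau_rk\log n .
\]
Eq.~(\ref{eq:key}) with $s=n$, together with Eq.~(\ref{eq:ab}), gives
\[
\P[T_r\geq2n]\leq\P[T_r\geq\ell+n]\leq\frac{12\,\tau_rk\log n}{n}.
\]
The sum over $r$ is at most $12kT'(\log n)/n\leq\gamma/2$, as required.
\end{proof}

\end{document}
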